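# The Price of Leaving No Trace: Cell-Probe Separations for a Randomly Keyed Sketch

Claude

*Autonomous unpublished manuscript*

## Abstract

Garg, Goldwasser and Vasudevan call a data collector *deletion-compliant* if, after a record is deleted, its memory looks as though the record had never arrived. Their collectors achieve this with history-independent data structures. We show that both requirements can raise the amortized number of memory accesses from a constant to a polynomial, and that their costs differ.

Our task is to maintain an $n$-bit SimHash sketch of up to $n$ records under a random key of $n$ words. Request sequences are fixed in advance, and each query may err with probability $1/100$. For almost every underlying hash function, the cell-probe cost per request is $O(1)$ with no deletion guarantee, $\tilde\Theta(\sqrt n)$ with deletion-compliance, and $\Theta(n)$ with weak history independence. With a shorter key and sketch, compliance is polynomially more expensive even than answering with negligible error.

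The lower bounds are unconditional, and hold against an observer who sees the memory once and is allowed advantage $1/2$. The hash function is not explicit, and the upper bounds count memory accesses rather than computation.

## 1 Introduction

Storage systems seldom delete anything at the moment they are asked to. They note the request and carry it out later, together with many others. This is efficient, but until the clean-up happens, the memory shows who asked to be forgotten.

Garg, Goldwasser and Vasudevan [GGV20] proposed a definition that rules this out. A *deletion-compliant* collector must end up in nearly the state it would have reached without the deleted data. The main tool in their constructions is *history independence* [Mic97, NT01], which asks that the distribution of the memory depend only on the current contents. Either property can be obtained by storing the data canonically and recomputing everything after each request. This leaves the following question:

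> *Does leaving no trace inherently cost more than keeping the answers correct?*

**Why the answer might be no.** A single deletion can be slow, for instance when a long file must be overwritten. But each overwritten cell was written earlier, so this cost amortizes away. Moreover, history-independent solutions often match or improve on the best ordinary ones [NT01, BKSS26]. Whether history independence has a cost in the general cell-probe model is a question going back to Naor and Teague [NT01].

**Our Contributions.** We give a task with three different costs. A keyed hash function maps each one-word record to a vector in $\{\pm1\}^k$. The collector is asked for signs of coordinates of the sum of these vectors, that is, for bits of a SimHash sketch [Cha02]. The key has $k$ words. It may be thought of as a large feature extractor that is expensive to load.

**Informal Theorem 1.1.** *Let $k=n$, where $n$ bounds the number of records. Consider request sequences chosen independently of the random key, and allow error $1/100$ per query. For almost every hash function, the optimal amortized number of cell probes is as follows.*

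| Requirement on the memory | Lower bound | Upper bound |
|---|---|---|
| None | | $O(1)$ |
| Deletion-compliance | $\Omega(\sqrt n/\log n)$ | $O(\sqrt n\log n)$ |
| Weak history independence | $\Omega(n)$ | $O(n)$ |

*The lower bounds allow statistical distance $1/2$ between states. The compliant collector achieves negligible distance, and the history-independent one achieves distance zero.*

Recomputing the sketch from scratch takes $O(n)$ probes, so history independence here costs as much as full recomputation.

The collector in the first row could reveal deleted records through its occasional wrong answers. Our second result removes this possibility.

**Informal Theorem 1.2.** *In the same model, let $k=\lceil n^{2/3}\rceil$ and consider sequences of $3n$ updates and $2\sqrt n$ queries. For almost every hash function, some collector answers with negligible error using $O(n\log n)$ expected probes in total. Every deletion-compliant collector needs $\Omega(n^{7/6}/\log n)$ on some such sequence, even with error $1/100$.*

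### 1.1 Our Techniques

**Cheap requests cannot hash.** A cell-probe algorithm may have the whole hash function built in. But a request that probes at most $k/2$ cells cannot learn the key. Essentially everything it knows about the vectors of the records must come from what earlier requests wrote down. This lets us reason about information.

**An accurate sketch points at its records.** An accurate sketch has inner product about $k/\sqrt n$ with the vector of an average record. Its inner product with the sum of a random batch of $\sqrt n$ records is therefore about $k$. For a batch that was never inserted, the inner product is much smaller. Deleting a batch must remove this correlation while preserving it for the other records.

**Cheap deletions cannot do this.** We arrange the $n$ records as the points of an affine plane, and consider deleting each line, always from the same memory. If cheap deletions removed the correlation for many lines, we could combine the resulting sketches into a matrix strongly correlated with the hash values. This is possible only if the memory holds $\Omega(k\sqrt n)$ bits about them.

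**Noise prepared in advance.** Our compliant collector keeps the sum in Poisson counters, and stores a sparse random vector with each record. Adding this vector to the counters cancels the record exactly in distribution, and raises all their means by a known amount. A clock with a random initial position tracks the increase without revealing how many deletions have occurred.

### 1.2 Lessons from our Bounds

The gap between the last two rows comes from insertions. A compliant collector may remember the order in which the surviving records arrived, so it can process new records in batches. A history-independent collector may not. Using history independence to obtain compliance can therefore waste a polynomial factor.

Informal Theorem 1.2 rules out a general compiler with polylogarithmic overhead in expected probes that makes randomized collectors compliant. This holds even for collectors whose answers already behave, up to negligible error, as if the deleted data had never existed.

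### 1.3 Related Work

The closest lower bounds concern restricted models. Buchbinder and Petrank [BP06] separate strong from weak history independence for comparison-based heaps and queues. The strong notion lets the observer see the memory repeatedly. There are also lower bounds on data movement for history-independent list labeling [BCF+22] and strongly history-independent storage allocation [Kus23]. We know of no earlier polynomial separation in amortized cell probes for deletion-compliance or weak history independence.

Cohen et al. [CSSV23] compare definitions of deletion, and Neel et al. [NRS21] distinguish unlearning of outputs from unlearning of the whole state. Ullah et al. [UMR+21] obtain exact unlearning from stability and occasional retraining. Other work studies the space needed for unlearning [GKK+23, CGR+25, RSS26]. Related costs of privacy are the logarithmic cell-probe bound for oblivious RAM [LN18] and space lower bounds for differential privacy [ELM26].

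Several of our ingredients are known. The inner-product test is the tracing attack of [BUV14, DSS+15]. Counting shallow decision trees is the usual route to non-explicit cell-probe bounds [Mil93]. The bound on correlation in terms of information is from [RZ16, XR17]. Poisson noise has been used for private counting [GKMP20], and a random starting position is a standard device in history independence [NT01].

## 2 Our Framework and Definitions

Throughout, $n$ is a sufficiently large power of $4$, and logarithms are binary. Set
$$L=\sqrt n,\qquad N=n^3,\qquad w=8\log n,$$
and let $k$ be an integer with $n^{3/5}\le k\le n$. *Negligible* means $n^{-\omega(1)}$.

**The Task.** Fix a function $H:\{0,1\}^{kw}\times[N]\to\{\pm1\}^k$. A statement holds for *almost every* $H$ if it fails for an $O(2^{-n})$ fraction of these functions. The key $c\in\{0,1\}^{kw}$ is uniformly random. For a record $s\in[N]$ and a set $A\subseteq[N]$, write
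$$\phi(s)=H(c,s),\qquad y(A)=\sum_{s\in A}\phi(s).$$
Let $\Phi$ be the $N\times k$ matrix with rows $\phi(s)$.

The set $S$ of present records starts empty. It is changed by the *updates* $\mathsf{insert}(s)$ and $\mathsf{delete}(s)$. For $j\in[k]$, the correct answer to $\mathsf{query}(j)$ is $\operatorname{sgn}y_j(S)$ if $|S|\ge n/2$, and $\bot$ otherwise. We take $\operatorname{sgn}0=1$.

A *workload* is a fixed sequence of at most $n^2$ requests that inserts only absent records, deletes only present ones, and keeps $|S|\le n$.

**The Model of Execution.** We use the cell-probe model [Yao81]. The memory has $2^w$ cells of $w$ bits. The first $k$ are read-only and hold $c$, and the others start at zero.

A collector has a set-up procedure and a procedure for each request. Each run of a procedure uses fresh coins and adaptively *probes*, that is, reads or writes, memory cells. Queries may write. Only the memory is kept between requests. Computation is free, and the procedures may depend on $H$ arbitrarily.

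Let $\mathit{state}(\sigma)$ be the memory after the workload $\sigma$, and let $\mathit{cost}(\sigma)$ be the expected number of probes, including set-up. Probabilities are over the key and the coins. A collector has *amortized cost* $t$ if $\mathit{cost}(\sigma)\le t\,(|\sigma|+n)$ for all $\sigma$. It has *query error* $\eta$ if each query in each workload is answered correctly with probability at least $1-\eta$.

We write $\Delta$ for statistical distance, and $\sigma\setminus D$ for $\sigma$ with all updates of records in $D$ removed.

**Definition 2.1 (Compliance Error).** A collector has compliance error at most $\varepsilon$ if, for every workload $\sigma$ and every set $D$ of records absent at its end,
$$\Delta\big(\mathit{state}(\sigma);\ \mathit{state}(\sigma\setminus D)\big)\le\varepsilon.$$

**Definition 2.2 (History-Independence Error).** A collector has history-independence error at most $\varepsilon$ if $\Delta(\mathit{state}(\sigma);\mathit{state}(\sigma'))\le\varepsilon$ whenever the workloads $\sigma$ and $\sigma'$ end with the same set of records.

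### 2.1 Explanation of the Definitions

In the terms of [GGV20], the deletion-requester owns $D$, the real execution is $\sigma$, and the ideal execution is $\sigma\setminus D$. Queries represent the collector's own use of its sketch, and their answers are not sent to users.

We restrict both parties to fixed lists of requests and omit the environment's view. These changes weaken the requirement, and so strengthen our lower bounds. Our compliant collector is claimed to satisfy only Definition 2.1. In particular, we do not model authentication.

Definition 2.2 is an approximate form of weak history independence [NT01]. It implies Definition 2.1 with the same error.

### 2.2 Discussion

**What the observer needs.** Our tests run $k$ queries on copies of the state, each with a cap on its probes, and evaluate $H$ on at most $n$ records. The lower bounds thus also hold against efficient observers with access to $H$ and the query procedure.

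**What remains open.** The function $H$ is not explicit, and our upper bounds do not bound running time. They also rely on the workload being independent of the key. We do not obtain a separation for an explicit task, or for a deterministic task on worst-case inputs.

## 3 Scenarios

We describe the collectors and state the bounds here. All proofs are in Appendix A.

### 3.1 Collecting Without a Deletion Guarantee

With no constraint on the memory, the key can be read once per batch.

> The collector $\mathcal B$ has a batch size $B$. It stores $|S|$, a list of recent updates with its length, and $z=y(S_0)$, where $S_0$ is the set before those updates.
>
> - On an update, it appends the request to the list and adjusts $|S|$. If the list has $B$ entries, it reads the key, brings $z$ up to date and empties the list.
> - On $\mathsf{query}(j)$, it answers $\bot$ if $|S|<n/2$, and $\operatorname{sgn}z_j$ otherwise.

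**Theorem 3.1.** *Let $k=n$ and $B=\lfloor n/10^9\rfloor$. For almost every $H$, the collector $\mathcal B$ has query error at most $1/100$ and amortized cost $O(1)$.*

### 3.2 Deletion-Compliance

Our main lower bound covers the whole range of $k$.

**Theorem 3.2.** *For almost every $H$, the following holds. Every collector with query error at most $1/100$ and compliance error at most $1/2$ has a workload $\sigma$ with $3n$ updates and $2\sqrt n$ queries such that*
$$\mathit{cost}(\sigma)>10^{-7}\,k\sqrt n/w.$$
*In particular, for $k=n$ its amortized cost is $\Omega(\sqrt n/\log n)$.*

The next collector nearly matches this bound for $k=n$. Set $\beta=L\log n$ and $p=10^{10}(\log n)/L$.

> The collector $\mathcal P$ stores $|S|$ and a linked list of the present records in order of insertion. Each record is *marked* with probability $1/L$ when inserted. The records up to and including the last marked one form the *absorbed* set $A$, which is empty if none is marked. The collector also stores a clock $\tau\in\{0,\dots,L-1\}$, counters $a_1,\dots,a_n$, and a *hint* vector $h_s$ for each $s\in A$.
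>
> To *redraw*, it reads the key and the list, and independently samples
> $$a_j\leftarrow\mathrm{Poisson}\big(p\,(\beta+\tau+y_j(A))\big),\tag{1}$$
> replacing a negative mean by zero.
>
> To *resynchronize*, it reads the key and the list, recomputes $A$, and erases the hints of records that left $A$. For each $s$ that joined $A$, it independently samples
> $$h_{s,j}\leftarrow\mathrm{Poisson}\big(p\,(1-\phi_j(s))\big).\tag{2}$$
> It then redraws.
>
> - At set-up, it picks $\tau$ uniformly and redraws.
> - On $\mathsf{insert}(s)$, it appends $s$, and resynchronizes if $s$ is marked.
> - On $\mathsf{delete}(s)$ with $s$ absorbed and unmarked, it adds $h_s$ to the counters, increments $\tau$ modulo $L$, and erases $s$ and $h_s$. If now $\tau=0$, it redraws.
> - On any other $\mathsf{delete}(s)$, it erases $s$ and its hint, if any, and resynchronizes if $s$ was marked.
> - On $\mathsf{query}(j)$, it answers $\bot$ if $|S|<n/2$, and $\operatorname{sgn}(a_j/p-\beta-\tau)$ otherwise.

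**Theorem 3.3.** *Let $k=n$. For almost every $H$, the collector $\mathcal P$ has query error at most $1/100$, negligible compliance error, and amortized cost $O(\sqrt n\log n)$.*

### 3.3 History Independence

A collector can store just $|S|$ and $y(S)$, and read the key on every update. This has no error of either kind and costs $O(k)$. For $k=n$ it is optimal.

**Theorem 3.4.** *Let $k=n$. For almost every $H$, every collector with query error at most $1/100$ and history-independence error at most $1/2$ has amortized cost $\Omega(n)$.*

The idea is that after a few cheap insertions, the sketch is correlated with the old records but not with the new ones. This reveals which records came last.

### 3.4 Answering With Negligible Error

A stale counter is dangerous only when it is close to zero, and the collector can see when this happens.

> The collector $\mathcal B'$ runs $\mathcal B$ with $B=k$, with one change. If a query finds $|S|\ge n/2$ and $|z_j|\le\sqrt k\log n$, it reads the key and the list and computes the exact answer.

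**Theorem 3.5.** *Let $k=\lceil n^{2/3}\rceil$. For almost every $H$, the collector $\mathcal B'$ has negligible query error, and has cost $O(n\log n)$ on every workload with $3n$ updates and $2\sqrt n$ queries. Every collector with query error at most $1/100$ and compliance error at most $1/2$ has cost $\Omega(n^{7/6}/\log n)$ on some such workload.*

## A Proofs for Section 3

Write $\mathrm{Ent}$ for Shannon entropy. For a random array $X$ of $d$ signs and a random variable $Z$, define the *deficiency*
$$\mathrm{def}(X\mid Z)=d-\mathrm{Ent}(X\mid Z).$$

**Fact A.1.** *The following hold.*

1. *For discrete $Y$, $\mathrm{def}(X\mid Z)\le\mathrm{def}(X\mid Z,Y)\le\mathrm{def}(X\mid Z)+\mathrm{Ent}(Y\mid Z)$.*
2. *The pair $(X,Z)$ is within statistical distance $\sqrt{\mathrm{def}(X\mid Z)}$ of $(X',Z)$, where $X'$ is uniform and independent of $Z$.*
3. *Let $Z$ determine a set $U$ of rows of $X$, of fixed size. Let $D$ be a uniform sequence of $\ell$ distinct elements of $U$, independent of $X$ given $Z$. Then the rows $X_D$ satisfy $\mathrm{def}(X_D\mid Z,D)\le(\ell/|U|)\,\mathrm{def}(X\mid Z)$.*
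4. *If $Z$ determines an array $W$ with Frobenius norm at most $\rho$, then $\mathbb E\langle W,X\rangle\le\rho\sqrt{2\,\mathrm{def}(X\mid Z)}$.*

*Proof.* Parts 1–3 follow from the chain rule, Pinsker's inequality and Han's inequality, respectively [CT06].

For part 4, note that $(\ln2)\,\mathrm{def}(X\mid Z)$ is the relative entropy of $(X,Z)$ with respect to $(X',Z)$. Also, $\mathbb E\,e^{t\langle W,X'\rangle}\le e^{t^2\rho^2/2}$. The Donsker–Varadhan inequality gives
$$t\,\mathbb E\langle W,X\rangle\le(\ln2)\,\mathrm{def}(X\mid Z)+t^2\rho^2/2$$
for every $t>0$. Optimizing over $t$ proves the bound. ∎

### A.1 Common Setup for the Lower Bounds

**The workload.** Let $\ell\le L$ divide $n$. Draw $2n$ distinct records $s_1,\dots,s_{2n}$ uniformly, and insert the first $n$. Then perform $n/\ell$ *rounds*, each consisting of these steps:

1. Delete a uniformly random $\ell$-subset of the present records, in order of their indices.
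2. Make a uniformly random query.
3. Insert the next $\ell$ unused records.
4. Make a uniformly random query.

There are $3n$ updates and $2n/\ell$ queries. The *pattern* consists of the deleted indices and the queried coordinates. It is independent of the values $s_i$. Let $r$ be a uniformly random round.

**The experiment.** Both proofs are by contradiction. Suppose that a set $\mathcal H$ contains at least a $2^{-n}$ fraction of all hash functions. Suppose also that each $H\in\mathcal H$ has a collector that meets the error conditions of the theorem and has cost at most $C$ on every workload above, where $C\ge1$.

Fix one such collector for each $H$. Draw $H$ uniformly from $\mathcal H$, and draw the key, the workload, $r$ and all coins independently of it.

Put $T=\lfloor k/2\rfloor$. A request *overruns* if it makes more than $T$ probes. Round $r$ has expected cost at most $C\ell/n$, so the probability $\delta$ that one of its requests overruns satisfies
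$$\delta\le\frac{2C\ell}{nk}.\tag{3}$$

Let $M$ be the memory at any point of the workload. Given $c$, it is specified by the addresses and contents of its nonzero writable cells. There is a prefix-free encoding with $2w+1$ bits per such cell and one final bit. Hence
$$\mathrm{Ent}(M\mid c)\le(2w+1)C+1\le3wC.\tag{4}$$

**The read-out.** For a memory $M$, define $v(M)\in\{-1,0,1\}^k$ as follows. Run each $\mathsf{query}(j)$ on a separate copy of $M$, with fresh coins. Let $v_j$ be the answer if it is a sign produced within $T$ probes, and let $v_j=0$ otherwise.

Once its coin tape is fixed, a procedure is a deterministic decision tree. Its *truncation* cuts off every branch that does not finish within $T$ probes. We use three claims.

**Claim A.1.** *Let $R$ be independent of $(H,c)$, and let it include at most $n^3$ designated coin tapes. Let $\Lambda$ list the truncated tree of every possible request under each designated tape. Then $\mathrm{def}(\Phi\mid c,R,\Lambda)\le2^{-k}$.*

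In particular, by Fact A.1, we may treat $\Phi$ as uniform and independent of the workload and $r$, at a cost of $2^{-k/2}$ in statistical distance.

**Claim A.2.** *Let $M^*$ and $S^*$ be the memory and the set of records just before a specified one of the two queries of round $r$. If $\delta\le10^{-3}$, then*
$$\Pr\big[\langle v(M^*),y(S^*)\rangle\ge0.09\,k\sqrt n\,\big]\ge0.69.$$

**Claim A.3.** *Let $Z,U,D$ be as in Fact A.1(3) with $X=\Phi$. Suppose $|U|\ge N/2$ and $\mathrm{def}(\Phi\mid Z)\le b$. If $v\in[-1,1]^k$ is a function of $(Z,D)$, then for every $\theta>0$,*
$$\Pr[\langle v,y(D)\rangle\ge\theta]\le\ell k/\theta^2+\sqrt{2\ell b/N}.$$

*Proof of Claim A.1.* A truncated tree has at most $2\cdot2^{wT}$ nodes, each with an $O(w)$-bit label. There are at most $3N$ possible requests. So $\Lambda$ can be written with $b_0\le n^{O(1)}2^{kw/2}$ bits.

Since $H$ is uniform on $\mathcal H$ and independent of $R$, we have $\mathrm{def}(H\mid R,\Lambda)\le n+b_0$. The list $\Lambda$ is a function of $(H,R)$, so $c$ is independent of $(H,R,\Lambda)$. Subadditivity of entropy now gives
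$$\mathrm{def}(\Phi\mid c,R,\Lambda)=2^{-kw}\sum_{c'}\mathrm{def}\big(H(c',\cdot)\mid R,\Lambda\big)\le2^{-kw}(n+b_0)\le2^{-k}.\qquad∎$$

*Proof of Claim A.2.* Write $v=v(M^*)$ and $y=y(S^*)$. The next query has a uniform coordinate $j$, independent of everything before it. It is wrong with probability at most $0.01$, and overruns with probability at most $0.001$. Thus $\Pr[v_j\ne\operatorname{sgn}y_j]\le0.011$.

By Claim A.1, $\mathbb E\,y_j^2\le n+n^22^{-k/2}=n+o(1)$. Cauchy–Schwarz gives
$$\mathbb E\big[\|y\|_1-\langle v,y\rangle\big]\le2k\,\mathbb E\big[|y_j|\cdot\mathbf 1[v_j\ne\operatorname{sgn}y_j]\big]\le2k\sqrt{0.011\,(n+o(1))}\le0.21\,k\sqrt n.$$
The variable on the left is nonnegative, so it exceeds $0.7\,k\sqrt n$ with probability at most $0.3$.

We have $n-L\le|S^*|\le n$. For uniform $\Phi$, the values $|y_j|$ are therefore independent, with mean $(\sqrt{2/\pi}+o(1))\sqrt n$ and variance at most $n$. Since $\sqrt{2/\pi}>0.797$, Chebyshev's inequality gives $\|y\|_1\ge0.79\,k\sqrt n$ with probability $1-o(1)$. By Claim A.1 the same holds in our experiment. The two bounds together prove the claim. ∎

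*Proof of Claim A.3.* By parts 3 and 2 of Fact A.1, we may replace $\Phi_D$ by uniform signs independent of $(Z,D)$, at a cost of $\sqrt{2\ell b/N}$. Then $\langle v,y(D)\rangle$ has mean zero and variance at most $\ell k$. Apply Chebyshev's inequality. ∎

### A.2 Proof of Theorem 3.2

Use the setup above with $\ell=L$ and $C=\gamma kL/w$, where $\gamma=10^{-7}$. By (3), $\delta\le2\gamma/w=o(1)$.

Let $M$ and $S$ be the memory and the set at the start of round $r$, so that $|S|=n$. Let $D$ be the batch deleted in that round. Let $\sigma$ be the workload up to and including those deletions, and put
$$v^{\rm real}=v(\mathit{state}(\sigma)),\qquad v^{\rm ideal}=v(\mathit{state}(\sigma\setminus D)).$$

The first claim says that the deleted batch is still as correlated with the sketch as an average batch from $S$. The second says that it has no such correlation in the ideal execution.

**Claim A.4.** $\Pr\big[\,|\langle v^{\rm real},\,y(D)-y(S)/L\rangle|>0.01\,k\,\big]\le0.08+o(1)$.

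**Claim A.5.** $\Pr\big[\langle v^{\rm ideal},y(D)\rangle\ge0.08\,k\big]=o(1)$.

Apply Claim A.2 to the first query of the round, and combine it with Claim A.4. With probability at least $0.6$,
$$\Big(1-\frac1L\Big)\langle v^{\rm real},y(D)\rangle=\Big\langle v^{\rm real},\,y(D)-\frac{y(S)}L\Big\rangle+\frac{\langle v^{\rm real},y(S\setminus D)\rangle}L\ \ge\ -0.01k+0.09k.$$
In that case $\langle v^{\rm real},y(D)\rangle\ge0.08k$.

Consider the test that computes the read-out $v$ of a given state, and accepts if $\langle v,y(D)\rangle\ge0.08k$. For fixed $H$, $\sigma$ and $D$, this is a randomized function of the state, since the state contains $c$. Compliance bounds its advantage by $1/2$. But its average advantage is at least $0.6-o(1)$, a contradiction. It remains to prove the claims.

*Proof of Claim A.4.* Since $L$ is a power of two, there is an affine plane of order $L$. It has $n$ points and $P=n+L$ lines. Each line has $L$ points, each point lies on $L+1$ lines, and any two points lie on exactly one line. Identify $S$ with the points by an independent, uniformly random bijection.

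For each line $\Gamma$, start from a separate copy of $M$. Delete the records of $\Gamma$ in order of their indices, and take the read-out, using fresh coins throughout. Call the result $v_\Gamma$, but set $v_\Gamma=0$ if a deletion overruns. Put
$$d_\Gamma=\langle v_\Gamma,\,y(\Gamma)-y(S)/L\rangle.$$

Given $H$, $c$ and the execution before round $r$, a uniformly random line is a uniformly random $L$-subset of $S$, just as $D$ is. So for a random line, $d_\Gamma$ can be coupled to equal the inner product in the claim, except with probability $\delta$. By Markov's inequality, it suffices to show that
$$\frac1P\,\mathbb E\sum_\Gamma|d_\Gamma|\le8\cdot10^{-4}\,k.\tag{5}$$

Let $R$ consist of the workload, $r$, the bijection and the $P(L+k)\le n^3$ tapes used for the lines. Let $\Lambda$ be as in Claim A.1. Then $(R,\Lambda,M)$ determines every $v_\Gamma$.

Let $\xi_\Gamma=\operatorname{sgn}d_\Gamma$ and $Z=(c,R,\Lambda,M,(\xi_\Gamma)_\Gamma)$. By Claim A.1, (4) and Fact A.1(1),
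$$\mathrm{def}(\Phi\mid Z)\le2^{-k}+3wC+P\le3\gamma kL+3n.\tag{6}$$

Let $G$ be the $n\times P$ matrix with entries $G_{s,\Gamma}=\mathbf 1[s\in\Gamma]-1/L$. Let $V$ be the $P\times k$ matrix with rows $\xi_\Gamma v_\Gamma$. Let $W=GV$, extended by zero rows for the records outside $S$. Then $Z$ determines $W$, and
$$\langle W,\Phi\rangle=\sum_\Gamma\xi_\Gamma d_\Gamma=\sum_\Gamma|d_\Gamma|.$$

Write $I$ and $J$ for the $n\times n$ identity and all-ones matrices. The incidence counts of the plane give
$$GG^{\mathsf T}=(LI+J)-\frac{2(L+1)}LJ+\frac P{L^2}J=LI-\frac1LJ.$$
So $G$ has operator norm at most $\sqrt L$, and $\|W\|_F^2\le L\|V\|_F^2\le LPk$.

Now apply Fact A.1(4) with (6), using $P\ge n=L^2$:
$$\frac1P\,\mathbb E\sum_\Gamma|d_\Gamma|\le\sqrt{\frac{2Lk\,(3\gamma kL+3n)}P}\le k\sqrt{6\gamma+\frac{6L}k}.$$
Since $\sqrt{6\gamma}<7.8\cdot10^{-4}$ and $L/k\le n^{-1/10}$, this proves (5). ∎

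*Proof of Claim A.5.* Let $R$ consist of the pattern, $r$, the values $s_i$ outside $D$, and the coins for $\sigma\setminus D$ and its read-out. Then $v^{\rm ideal}$ is a function of $(H,c,R)$.

Given $R$, the records of $D$ are uniform among the $N-2n+L$ unused values, independently of $(H,c)$. This remains true after conditioning on $Z=(R,v^{\rm ideal})$. Since $v^{\rm ideal}$ takes at most $3^k$ values, Claim A.1 gives $\mathrm{def}(\Phi\mid Z)\le2k$. By Claim A.3, the probability is at most
$$\frac{Lk}{(0.08k)^2}+\sqrt{\frac{4Lk}N}=o(1).\qquad∎$$

### A.3 Proof of Theorem 3.4

Use the setup of Section A.1 with $k=n$, $\ell=2^{16}$ and $C=10^{-9}n^2$. The workloads have at most $4n$ requests, so a contradiction shows that the amortized cost is at least $C/(5n)=\Omega(n)$. By (3), $\delta\le10^{-3}$.

Let $\sigma$ be the workload up to and including the insertions of round $r$. Let $S$ be its final set, and let $E\subseteq S$ be the $\ell$ records just inserted. Let $\sigma'$ insert the records of $S$ in increasing numerical order.

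Put $\theta=0.045\,\ell\sqrt n$, and note that $\ell n/\theta^2<0.008$. The test computes the read-out $v$ of the given state, and accepts if
$$\langle v,y(S)\rangle\ge0.09\,n^{3/2}\qquad\text{and}\qquad\langle v,y(E)\rangle<\theta.\tag{7}$$

**Claim A.6.** *The test accepts $\mathit{state}(\sigma)$ with probability at least $0.68$.*

**Claim A.7.** *The test accepts $\mathit{state}(\sigma')$ with probability at most $0.07$.*

The two workloads end with the same set. After fixing $H$ and $\sigma$ suitably, these claims contradict history-independence error $1/2$. We finish by proving them.

*Proof of Claim A.6.* By Claim A.2, applied to the second query of the round, the first condition in (7) holds with probability at least $0.69$.

Let $M$ be the memory just before $E$ is inserted. Let $R$ consist of the pattern, $r$, the values $s_i$ outside $E$, and all coins. Designate the tapes for the insertions of $E$ and for the read-out, and put $Z=(c,R,\Lambda,M)$. By Claim A.1 and (4), $\mathrm{def}(\Phi\mid Z)=O(n^2\log n)$.

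The variable $Z$ is a function of $(H,c,R)$. So, given $Z$, the sequence $E$ is uniform among the unused values and independent of $\Phi$.

Let $\tilde v$ equal $v$, unless an insertion of $E$ overruns, in which case $\tilde v=0$. Because $\Lambda$ covers every possible request, $\tilde v$ is a function of $(Z,E)$. Claim A.3 gives
$$\Pr[\langle v,y(E)\rangle\ge\theta]\le\delta+\frac{\ell n}{\theta^2}+O\Big(\sqrt{\frac{\log n}n}\Big)\le0.009+o(1).$$
Subtracting this from $0.69$ proves the claim. ∎

*Proof of Claim A.7.* We first show that, with probability $1-o(1)$,
$$\sum_{s\in S}\langle x,\phi(s)\rangle^2\le8n^2\qquad\text{for all }x\in\{-1,0,1\}^n.\tag{8}$$

By Claim A.1 we may take $\Phi$ to be uniform. Fix $x$, let $X=\langle x,\phi(s)\rangle$, and let $g$ be an independent standard Gaussian. Then
$$\mathbb E\,e^{X^2/(4n)}=\mathbb E\,e^{gX/\sqrt{2n}}\le\mathbb E\,e^{g^2/4}=\sqrt2.$$
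Markov's inequality and a union bound show that (8) fails with probability at most $3^n2^{n/2}e^{-2n}=o(1)$.

Now condition on $H$, $c$, the set $S$, and the read-out $v$ of $\mathit{state}(\sigma')$. The values in $S$ are assigned to their indices by a uniformly random bijection, so $E$ is still a uniformly random $\ell$-subset of $S$.

Suppose that (8) and the first condition in (7) hold. Then $\langle v,y(E)\rangle$ has mean at least $0.09\,\ell\sqrt n=2\theta$. It is a sum of $\ell$ samples without replacement, so by (8) its variance is at most $8\ell n$. It is therefore below $\theta$ with probability at most $8\ell n/\theta^2<0.064$. ∎

### A.4 The Upper Bounds

Call $H$ *typical* if the following holds for all $j\in[k]$ and all sets $A,A'\subseteq[N]$ of size at most $n$. The distribution of $(y_j(A),y_j(A'))$ over the key is within statistical distance $2^{-k}$ of its distribution for uniform $\Phi$.

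**Fact A.2.** *Almost every $H$ is typical.*

*Proof.* Fix $A$, $A'$, $j$ and a pair of integers in $[-n,n]$. For uniform $H$, the $2^{kw}$ matrices $H(c,\cdot)$ are independent. By Hoeffding's inequality, the fraction of keys producing this pair is within $2^{-2k}$ of its mean, except with probability $2\exp(-2^{kw-4k+1})$. Take a union bound over the $2^{O(n\log n)}$ choices, and note that $(2n+1)^22^{-2k}\le2^{-k}$. ∎

Fix a typical $H$ from now on. A sum $Y$ of $m$ independent signs takes each value with probability at most $1/\sqrt m$. Hence, for $m\ge n/4$,
$$\Pr[|Y|\le u]\le2(u+1)/\sqrt n.\tag{9}$$

#### Proof of Theorem 3.1

Each request costs $O(1)$, apart from $O(k+B)$ probes once every $B$ updates. This gives amortized cost $O(1)$.

Consider a query with $|S|\ge n/2$, and put $u=\sqrt n/1000$. A wrong answer requires $|y_j(S)|\le u$ or $|y_j(S)-z_j|>u$. For uniform $\Phi$, the difference $y_j(S)-z_j$ is a sum of at most $B$ independent signs. By (9), Chebyshev's inequality and typicality, the error is at most
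$$2(u+1)/\sqrt n+B/u^2+2^{-k}\le0.003+o(1).\qquad∎$$

#### Proof of Theorem 3.3

We first fix the memory layout. Each possible record owns a block of $2n+O(1)$ cells. The block holds its two list pointers, its mark, a flag saying whether it is absorbed, and its hint. Counters and hint entries are stored modulo $2^w$. A hint is stored as a sorted list of its nonzero entries, with its length. The other variables have fixed locations, and all unused cells are kept at zero.

This needs $O(n^4)\le2^w$ addresses. The memory is a function of the key, the ordered list, the marks, the clock, the hints and the counters. In the analysis we regard hints and counters as integers before reduction.

Call a key *good* for a workload if $|y_j(A)|\le\beta$ for every $j$ and every set $A$ that is at some time an initial segment of the list. There are polynomially many such pairs $(j,A)$, and they are determined by the workload. Each fails with probability at most $2e^{-(\log n)^2/2}+2^{-k}$. So the key is good except with negligible probability.

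**Claim A.8.** *Fix a workload and a key. After any number of requests, the marks of the present records are independent with bias $1/L$, and the clock is uniform and independent of them. Given these, the hint entries are independent and distributed as in (2). If the key is good, the hint entries and the counters are all independent, and the counters are distributed as in (1).*

*Compliance.* The workloads $\sigma$ and $\sigma\setminus D$ end with the same ordered list. By Claim A.8, their states are identically distributed for every key that is good for both. The compliance error is thus negligible.

*Query error.* Let $|S|\ge n/2$ and $u=\sqrt n/1000$. The answer is correct unless one of the following events occurs.

1. The key is not good, or $a_j\ge2^w$. For a good key, $\mathbb E\,a_j\le3p\beta=O(\log^2n)$, so this has probability $o(1)$.
2. $|y_j(S)|\le u$. By (9) and typicality, this has probability at most $0.002+o(1)$.
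3. $|y_j(S)-y_j(A)|>u/2$. The marks are independent of the key, and $\mathbb E|S\setminus A|\le L$. So this has probability at most $4L/u^2+2^{-k}=o(1)$.
4. The key is good and $|a_j/p-\beta-\tau-y_j(A)|>u/2$. By Claim A.8, the quantity inside the absolute value has mean zero and variance at most $3\beta/p$. So this has probability at most $12\beta/(pu^2)=0.0012$.

The total is below $1/100$.

*Cost.* A hint has at most $2pn$ nonzero entries in expectation, and a redraw costs $O(n)$. An update of an unmarked record handles at most one hint, and redraws with probability at most $1/L$.

The updated record is marked with probability $1/L$. In that case, hints are created or erased only for it and for the run of unmarked records immediately before it. This run has expected length at most $L$, so the conditional expected cost is $O(n+Lpn)$.

Each update therefore costs $O(pn+n/L)=O(\sqrt n\log n)$ in expectation. Queries cost $O(1)$, and set-up costs $O(n)$.

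*Proof of Claim A.8.* Condition on the initial clock and on all marks ever drawn. These determine which steps the collector takes. Hints are sampled by (2) with fresh coins, and are never modified before they are erased. So they have the stated distribution.

For a good key, we prove the statement about the counters by induction. It holds after every redraw. Inserting an unmarked record, or deleting one that is not absorbed, changes none of $A$, $\tau$, the hints and the counters.

The remaining case is the deletion of an absorbed, unmarked record $s$ when $\tau<L-1$. Sums of independent Poisson variables are Poisson, so $a_j+h_{s,j}$ is Poisson with mean
$$p\,(\beta+\tau+y_j(A))+p\,(1-\phi_j(s))=p\,\big(\beta+(\tau+1)+y_j(A\setminus\{s\})\big).$$
This is (1) for the new clock and the new absorbed set. These sums are independent of one another and of the remaining hints, and $h_s$ is erased.

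Finally, the current clock is the initial clock plus a number determined by the marks, modulo $L$. It is therefore uniform and independent of the marks. The conditional distributions above depend only on the current clock and the marks of the present records, so averaging over the other marks proves the claim. ∎

#### Proof of Theorem 3.5

Put $u=\sqrt k\log n$. The collector $\mathcal B'$ can be wrong only if $|y_j(S)-z_j|>u$. By Hoeffding's inequality and typicality, this has probability at most $2e^{-(\log n)^2/2}+2^{-k}$, which is negligible.

The $3n$ updates cost $O(n)$ in total. At a query with $|S|\ge n/2$, we have $|S_0|\ge n/2-k\ge n/4$. By (9) and typicality, the expected cost of the query is
$$O(1)+O(k)\cdot\big(2(u+1)/\sqrt n+2^{-k}\big)=O(\sqrt n\log n).$$
The $2\sqrt n$ queries thus cost $O(n\log n)$. The lower bound is Theorem 3.2 with $k=\lceil n^{2/3}\rceil$. ∎
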